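# SHARP CONDITIONS FOR ESTIMATING POISSON MIXING DENSITIES UNDER ARBITRARY KNOWN EXPOSURES

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Counts are drawn from a mixture of Poissons with i.i.d. intensities and known exposures $T_1,T_2,\ldots$. An estimator that is consistent for all mixing densities exists if and only if $\sum_i e^{-\lambda/T_i}=\infty$ for every $\lambda>0$. For the densities that are determined by their moments, the condition is $\sum_i\min(T_i,1)^k=\infty$ for every $k$. One estimator attains both limits, almost surely in $L_1$. For each individual mixing distribution we find the critical value of $\lambda$, although the critical case itself is settled only in part. Parallel results hold for mixtures of normals with known variances. For unit exposures, we also find exactly which orders make Honoré's Laguerre series consistent for all bounded densities.

ABBREVIATED TITLE: Mixing Densities and Exposures.

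AMS SUBJECT CLASSIFICATION: Primary 62G07; secondary 62G20, 42A70.

KEY WORDS: Poisson mixtures; Laguerre polynomials; consistency; moment problem; Beurling–Malliavin theorem.

## 1. Introduction

A basic question about a mixture model is how much must be observed before the mixing density can be recovered. For identically distributed counts from a mixture of Poissons, Honoré (1989) showed that a Laguerre series converges in probability, in a weighted $L_2$ norm, to any bounded mixing density. This paper removes the assumptions of boundedness and identical distribution, and gives conditions that are necessary as well as sufficient.

We assume that the pairs $(\theta_i,X_i)$ are independent, with

$$\theta_i\sim G,\qquad X_i\mid\theta_i\sim\text{Poisson}(T_i\theta_i).\tag{1}$$

Here $G$ is a distribution on $[0,\infty)$, and the exposures $T_i>0$ are known but otherwise arbitrary. Honoré's model is the case $T_i=1$. Two features of the exposures matter. One is the number

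$$\Lambda=\sup\Big\{\lambda\ge0:\ \sum_i e^{-\lambda/T_i}=\infty\Big\},$$

and the other is whether

$$\sum_i\min(T_i,1)^k=\infty\qquad\text{for all }k=1,2,\ldots.\tag{M}$$

We show that an estimator consistent for all densities exists exactly when $\Lambda=\infty$. One that is consistent for all densities determined by their moments exists exactly when (M) holds. For example, with $T_i=1/\log^2(i+1)$, a gamma mixing density can be recovered nonparametrically, while a lognormal one cannot.

More precisely, every $G$ has a critical value $\tau(G)$, which does not depend on the exposures. Our estimator is consistent at $G$ if $\Lambda>\tau(G)$. If $\Lambda<\tau(G)$, even the infinite sequence of counts fails to separate $G$ from some other distribution. The case $\Lambda=\tau(G)<\infty$ is settled when $G$ has infinite support and is determined by its moments, but not in general.

Laguerre estimators for this problem go back to Walter (1985). Rates of convergence under smoothness assumptions were obtained by Zhang (1995), Loh and Zhang (1996), Hengartner (1997), and Roueff and Rydén (2005). Devroye and Dytso (2021) state $L_1$ consistency for all densities, and no priority is claimed here for that conclusion. All of these papers use unit exposures. Comte and Genon-Catalot (2015) allow a common exposure that is fixed or large, and Fathallah (2026) allows a common exposure that is a power of $n$. Miao et al. (2024) treat bounded support with exposures bounded above and below.

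The closest result known to us concerns additive errors. For normal errors with variances $1/T_i$, the condition $\Lambda=\infty$ appears in Delaigle and Meister (2008). We know of no earlier necessary and sufficient conditions for (1) with arbitrary exposures, and of no earlier critical value for an individual mixing distribution in either model.

Section 2 collects definitions. The estimator is constructed in Section 3, and Section 4 shows that its conditions are sharp. Section 5 treats mixtures of normals. Section 6 returns to unit exposures and to Honoré's own estimator.

## 2. Notation

For functions on $(0,\infty)$, let $\|f\|^2=\int_0^\infty f(\theta)^2e^{-\theta}\,d\theta$. This is the norm used by Honoré. The Laguerre polynomials

$$L_j(y)=\sum_{r=0}^j\binom jr\frac{(-y)^r}{r!}$$

form an orthonormal basis for it, and $|L_j(y)|\le e^{y/2}$ for $y\ge0$ (Abramowitz and Stegun (1970), 22.14.12).

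If $X$ is Poisson with mean $\mu$, then $E\binom Xr=\mu^r/r!$. Hence $EL_X(y)=J_0(2\sqrt{\mu y})$, where $J_0$ is the Bessel function. This is a classical generating function, familiar also from photon counting. In (1), it gives

$$E\,L_{X_i}(\lambda/T_i)=H_G(\lambda)\stackrel{\rm def}{=}\int J_0(2\sqrt{\lambda\theta})\,dG(\theta),\qquad\lambda\ge0.\tag{2}$$

Thus the count will serve as the degree of the polynomial.

Let $\tilde G$ be the distribution of $\pm\sqrt\theta$, where the sign is fair and independent of $\theta\sim G$. Its characteristic function is $c_G(s)=\int\cos(s\sqrt\theta)\,dG(\theta)$. The integral formula for $J_0$ gives $H_G(r^2/4)=\frac2\pi\int_0^rc_G(s)(r^2-s^2)^{-1/2}ds$, and Fubini's theorem then gives

$$\int_0^ac_G(s)\,ds=\int_0^a\frac{r\,H_G(r^2/4)}{\sqrt{a^2-r^2}}\,dr.\tag{3}$$

So $H_G$ on $[0,a^2/4]$ determines $c_G$ on $[0,a]$. Define

$$\tau(G)=\sup\big\{a^2/4:\ a\ge0,\ c_{G_1}=c_G\text{ on }[0,a]\text{ for some distribution }G_1\ne G\big\}.$$

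Whether a characteristic function is determined by its values on an interval is the continuation problem of Krein (1940). It is closely related to the type problem studied by Borichev and Sodin (2011) and Poltoratski (2013).

We call $G$ *determinate* if its moments are finite and no other distribution on $[0,\infty)$ has the same moments. This holds, for example, if $Ee^{\epsilon\sqrt\theta}<\infty$ for some $\epsilon>0$. A determinate $G$ has $\tau(G)=0$, because the derivatives of $c_G$ at zero give the moments.

We call $G$ *identified* if the law of $(X_1,X_2,\ldots)$ under $G$ is singular with respect to its law under every other mixing distribution. Two distinct distributions are *confounded* if these laws are mutually absolutely continuous. Limits in probability are then the same under both, so no estimator can be consistent at both, in any metric.

We write $t_i=\min(T_i,1)$ and $\mathrm i=\sqrt{-1}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

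## 3. Mixtures of Poissons

When $G$ has a square integrable density $g$, (2) leads to an estimator in closed form. Put

$$A_n(\lambda)=\sum_{i\le n}e^{-\lambda/T_i},\qquad \hat H_n(\lambda)=\frac1{A_n(\lambda)}\sum_{i\le n}e^{-\lambda/T_i}L_{X_i}(\lambda/T_i).$$

Then $\hat H_n(\lambda)$ is unbiased for $H_G(\lambda)$, and its variance is at most $1/A_n(\lambda)$. The map $g\mapsto H_G$ is the Hankel transform of order zero, which is an isometry of unweighted $L_2(0,\infty)$ and is its own inverse. Therefore $\tilde g_n(\theta)=\int_0^bJ_0(2\sqrt{\lambda\theta})\hat H_n(\lambda)\,d\lambda$ satisfies

$$E\int_0^\infty(\tilde g_n-g)^2\le\int_b^\infty H_G(\lambda)^2\,d\lambda+\frac b{A_n(b)}.$$

Let $b=b_n$ solve $A_n(b)=b^2$. If $\Lambda=\infty$, then $b_n\to\infty$ and the bound tends to zero. This already covers every bounded density.

To cover arbitrary $G$ and finite $\Lambda$, we combine these statistics in a minimum distance criterion, in the tradition of Deely and Kruse (1968). The construction is meant to establish what is possible, and we make no claim about its rate or computational cost.

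Consider the following weights $w_i$ and functions $f_i$. For each rational $\lambda>0$, take

$$w_i=e^{-\lambda/T_i},\qquad f_i(x)=w_iL_x(\lambda/T_i).\tag{4}$$

For each pair of integers $0\le k\le l$, take

$$w_i=t_i^{2l},\qquad f_i(x)=w_iT_i^{-k}1_{\{x=k\}}.\tag{5}$$

The second family uses Honoré's observation that the count probabilities are moments of an exponentially weighted $G$. Number all these choices by $q=1,2,\ldots$, and note that $f_{qi}^2\le w_{qi}\le1$. With $A_{qn}=\sum_{i\le n}w_{qi}$, define, for any mixing distribution $Q$,

$$D_n(Q)=\sum_{q=1}^\infty\frac{2^{-q}}{(1+A_{qn})^{3/4}}\,\Big|\sum_{i\le n}\big(f_{qi}(X_i)-E_Qf_{qi}(X_i)\big)\Big|.$$

The series converges uniformly in $Q$, so $D_n$ is continuous under weak convergence.

We first show that the criterion stays bounded at the true $G$. Fix $q$, let $\xi_i=f_{qi}(X_i)-E_Gf_{qi}(X_i)$, and let $M_n=\sum_{i\le n}\xi_i(1+A_{qi})^{-3/4}$. This martingale satisfies

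$$EM_n^2\le\sum_i\frac{w_{qi}}{(1+A_{qi})^{3/2}}\le\int_0^\infty\frac{dx}{(1+x)^{3/2}}=2.$$

Summation by parts gives $|\sum_{i\le n}\xi_i|\le2(1+A_{qn})^{3/4}\sup_j|M_j|$. By Doob's inequality, $D^*=\sup_nD_n(G)$ has expectation at most $4\sqrt2$. From now on, fix a sample path with $D^*<\infty$.

Next, let $Q_n$ be any sequence for which $D_n(Q_n)$ is bounded. For every $q$ with $A_{qn}\to\infty$, the triangle inequality gives

$$\frac1{A_{qn}}\sum_{i\le n}\big(E_{Q_n}f_{qi}(X_i)-E_Gf_{qi}(X_i)\big)\to0.\tag{6}$$

We show that $Q_n\to G$ weakly in two cases. By Helly's theorem, it is enough to show that every vague limit $Q$ of a subsequence equals $G$.

Suppose first that $\Lambda=\infty$ or $\tau(G)<\Lambda$. By (2), (4) and (6), $H_{Q_n}(\lambda)\to H_G(\lambda)$ for rational $\lambda\in(0,\Lambda)$. Since $J_0$ vanishes at infinity, $H_Q=H_G$ at these points, and by continuity on all of $[0,\Lambda)$. Taking $\lambda=0$ shows that $Q$ has mass one. By (3), $c_Q=c_G$ on $[0,2\sqrt\Lambda)$. Hence $Q=G$, by the uniqueness theorem for characteristic functions if $\Lambda=\infty$, and by the definition of $\tau$ otherwise.

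Suppose instead that $G$ is determinate and (M) holds. We may assume that $T_i\to0$, since otherwise $\Lambda=\infty$. For fixed $l$, the functions

$$r_n(\theta)=\sum_{i\le n}t_i^{2l}e^{-T_i\theta}\Big/\sum_{i\le n}t_i^{2l}$$

are at most one and tend to one uniformly on compact sets. By (5), (6) and dominated convergence,

$$\int\theta^kr_n\,dQ_n\to\int\theta^k\,dG,\qquad 0\le k\le l.$$

Along the subsequence, the measures $r_n\,dQ_n$ converge vaguely to $Q$ and have bounded $l$th moments. Their moments of order $k<l$ therefore converge to those of $Q$. Since $l$ is arbitrary, $Q$ has all the moments of $G$, and $Q=G$.

It remains to produce a density. Let $K$ be the symmetric triangular density on $[0,1]$, let $K_m(x)=mK(mx)$, and put

$$S_mQ(x)=\int K_m\big(x-\min(\theta,m)\big)\,dQ(\theta).$$

This is a density on $[0,m+1]$. For fixed $m$, the integrands are uniformly bounded and uniformly Lipschitz in $\theta$. So weak convergence of $Q$ implies uniform convergence of $S_mQ$.

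Fix a countable, weakly dense list of distributions, and let $\mathcal C_{nm}$ consist of those members with $D_n(Q)<m$. Call $m$ *admissible* if $\mathcal C_{nm}$ is nonempty and

$$\sup_x|S_mQ(x)-S_mQ'(x)|\le m^{-2}\qquad\text{for all }Q,Q'\in\mathcal C_{nm}.$$

Let $\hat m$ be the largest admissible $m\le n$, let $\hat Q$ be the first member of $\mathcal C_{n\hat m}$, and define

$$\hat g_n=S_{\hat m}\hat Q.$$

If there is no such $m$, let $\hat g_n=K$. The estimator is measurable, is always a density, and uses only $(T_i,X_i)_{i\le n}$.

Fix $m>D^*$. By continuity of $D_n$, the true $G$ is in the weak closure of $\mathcal C_{nm}$ for every $n$. In either of the two cases above, every sequence $Q_n\in\mathcal C_{nm}$ converges to $G$, so $m$ is admissible for all large $n$. It follows that $\hat m\to\infty$, and that eventually

$$\sup_x|\hat g_n(x)-S_{\hat m}G(x)|\le\hat m^{-2}.$$

Both densities vanish outside $[0,\hat m+1]$, so their difference tends to zero in $L_1$ and in $\|\cdot\|$.

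Finally, $S_mG$ and $K_m*G$ are at most $2G((m,\infty))$ apart in $L_1$. They agree on $[0,m)$ and are bounded by $2m$, so $\|S_mG-K_m*G\|^2\le4m^2e^{-m}$. Now $K_m*G\to G$ weakly, and $K_m*g\to g$ in $L_1$ for every density $g$. If $\|g\|<\infty$, convergence also holds in $\|\cdot\|$, because shifts to the right are strongly continuous contractions in that norm.

The argument also gives identification. For $G_1\ne G$, the event $\{\sup_nD_n(G_1)<\infty\}$ has probability one under $G_1$. Taking $Q_n=G_1$ above shows that it has probability zero under $G$. This establishes the following result.

**THEOREM 1.** *In model (1), suppose that $\Lambda=\infty$, or that $\tau(G)<\Lambda$, or that $G$ is determinate and (M) holds. Then $G$ is identified, and with probability one:*

*(a) the distribution with density $\hat g_n$ converges weakly to $G$;*

*(b) if $G$ has a density $g$, then $\int|\hat g_n-g|\to0$;*

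*(c) if in addition $\|g\|<\infty$, then $\|\hat g_n-g\|\to0$.*

With $T_i=1$ we have $\Lambda=\infty$. So $\hat g_n$ has the consistency properties in both of Honoré's theorems, almost surely and without bounds on the density or its support.

## 4. Necessity of the Conditions

Let $G_2\ne G$ be a second distribution, and let $\nu=G_2-G$. For an exposure $T$, let $\pi_j$ and $\pi_j+\nu_j$ be the probabilities of the count $j$ under $G$ and $G_2$. The squared Hellinger distance satisfies

$$h(T)=\sum_j\big(\sqrt{\pi_j+\nu_j}-\sqrt{\pi_j}\big)^2\le\sum_j\min\big(|\nu_j|,\ \nu_j^2/\pi_j\big).\tag{7}$$

If neither distribution is the point mass at zero, all these probabilities are positive. By the theorem of Kakutani (1948), the two distributions are then confounded if and only if $\sum_ih(T_i)<\infty$.

We begin with (M). Suppose that the moments of $\nu$ of orders $0,\ldots,k-1$ vanish. For $j<k$, Taylor's theorem shows that $e^{-\mu}\mu^j/j!$ is within $\mu^k$ of a polynomial in $\mu$ of degree less than $k$. The Poisson probability of a count of $k$ or more is also at most $\mu^k$. Hence

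$$h(T)\le\sum_j|\nu_j|\le(k+1)\,T^k\int\theta^k\,d|\nu|.\tag{8}$$

Suppose that $\sum t_i^k<\infty$ and that $G$ has infinite support. Choose $M$ so that $[0,M)$ contains at least $k+1$ support points. Let $u$ be the orthogonal polynomial of degree $k$ for the restriction of $G$ to $[0,M]$, scaled so that $|u|\le1/2$ on that interval. Then (8) applies to $d\nu=u1_{[0,M]}\,dG$, and $G$ is confounded with $G+\nu$.

Suppose next that $G$ and $G_2$ have the same finite moments of all orders. By (8), there are $s_k\in(0,1)$ with $h(s_k)\le2^{-k}s_k^k$. Let the $k$th block of exposures consist of $\lceil s_k^{-k}\rceil$ copies of $s_k$. This block adds at least one to $\sum T_i^l$ whenever $k\ge l$, and at most $2^{1-k}$ to $\sum h(T_i)$. So (M) holds, and yet the two distributions are confounded.

The case $\tau(G)>\Lambda$ is harder. Agreement of characteristic functions on an interval makes the $\nu_j$ small, but the denominators in (7) can be very small where $G$ is thin. We will show that the thin regions are sparse enough for the perturbation to be damped near them, at an arbitrarily small cost in the interval of agreement. The first step follows the pattern of the gap theorems of Beurling and de Branges (see Koosis (1988)). The facts used about Hardy spaces and maximal functions are in Garnett (2007).

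Let $P\ne P_1$ be distributions on the real line whose characteristic functions agree on $[-a,a]$, where $a>0$. Put $\sigma=P_1-P$ and

$$W(x)=\min\{r\ge0:\ P[x-r,x+r]\ge e^{-r}\}.$$

If $r$ satisfies the inequality at $x$, then $r+|x-y|$ satisfies it at $y$. So $W$ is 1-Lipschitz.

For an even integer $N>0$, let $\chi(t)=\big(\sin(at/N)/(at/N)\big)^N$. This is the characteristic function of a symmetric distribution $\rho$ on $[-a,a]$. We have $0\le\chi\le1$ on the real line, $\chi(t)\le e^{-N}$ for $|t|\ge r=eN/a$, and $\chi(\mathrm i)=\int\cosh s\,d\rho(s)\ge1$. For $z=x+\mathrm i$,

$$\frac{\chi(t-x)-\chi(\mathrm i)}{t-z}=\mathrm i\int e^{-s}\int_0^se^{\mathrm iv(t-z)}\,dv\,d\rho(s).$$

Only frequencies in $[-a,a]$ occur on the right, so this function of $t$ integrates to zero against $\sigma$. The same is true of $\chi(t-x)$. The Cauchy transform $F(z)=\int(t-z)^{-1}d\sigma(t)$ therefore satisfies

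$$|F(x+\mathrm i)|\le\int\chi(t-x)\,d(P+P_1)(t)=2\int\chi(t-x)\,dP(t)\le2P[x-r,x+r]+2e^{-N}.$$

If $W(x)>2e/a$, take the largest even $N$ for which $r<W(x)$. Then $P[x-r,x+r]<e^{-r}$ and $r\ge W(x)-2e/a$. For the remaining $x$, use $|F(x+\mathrm i)|\le2$. In both cases,

$$|F(x+\mathrm i)|\le Ce^{-cW(x)}.$$

The function $F$ is bounded and analytic on $\operatorname{Im}z\ge1$. It is not identically zero, since $\sigma$ is real and nonzero. Such a function satisfies $\int\log|F(x+\mathrm i)|\,(1+x^2)^{-1}dx>-\infty$. Consequently the 1-Lipschitz function $V(x)=\max\{W(x),\log(1+|x|)\}$ satisfies

$$\int\frac{V(x)}{1+x^2}\,dx<\infty,\qquad P[x-V(x),x+V(x)]\ge e^{-V(x)}.\tag{9}$$

On the interval $I_y$ of length $V(y)$ centered at $y$, we have $V\ge V(y)/2$. For large $|y|$, this interval lies in $\{t:|y|/3\le|t|\le2|y|\}$. So $V(y)^2/y^2$ is at most a constant times a tail of the integral in (9), and $V(y)=o(|y|)$.

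Now fix $R\ge1$, and let

$$\Omega(x)=\sup_y\big\{2RV(y)-|x-y|\big\}.$$

This function is finite, nonnegative and 1-Lipschitz. A point $y$ contributes a positive value only if $|x-y|<2RV(y)$. For such $y$, the interval $I_y$ lies within $3RV(y)$ of $x$. Also $|t|\le C(1+|x|)$ on $I_y$, because $V(y)=o(|y|)$.

Let $U(t)=(V(t)/(1+t^2))^{1/2}$, and let $U^*$ be its Hardy–Littlewood maximal function. Averaging $U$ over $[x-3RV(y),x+3RV(y)]$ gives $U^*(x)^2\ge cV(y)/(1+x^2)$. Hence $\Omega(x)/(1+x^2)\le CU^*(x)^2$. Since $U\in L_2$ by (9), the maximal theorem gives $\int\Omega(x)(1+x^2)^{-1}dx<\infty$.

We can now use the multiplier theorem of Beurling and Malliavin (1962), in the following form (see Mashreghi, Nazarov and Havin (2006)):

*If $\Omega\ge0$ is Lipschitz and $\int\Omega(x)(1+x^2)^{-1}dx<\infty$, then for every $\epsilon>0$ there is a nonzero $f\in L_2(\mathbb R)$, with Fourier transform supported in $[0,\epsilon]$, such that $|f|\le e^{-\Omega}$.*

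Given $0<b<a$, take $\epsilon=a-b$. Since $f$ is entire, its zeros are isolated. We can thus choose $s\in[0,1]$ so that $\phi(x)=e^{-1}|f(x-s)|^2$ is positive at some point of the support of $\sigma$. Then $\phi\sigma\ne0$ and $0\le\phi\le e^{-\Omega}\le1$.

The function $\phi$ is integrable, and its Fourier transform is supported in $[-\epsilon,\epsilon]$. So the Fourier transform of $\phi\sigma$ vanishes on $[-b,b]$, and in particular $\phi\sigma$ has total mass zero. If $P$ and $P_1$ are symmetric, then $\Omega$ is even, and $\phi$ may be replaced by $(\phi(x)+\phi(-x))/2$. We record the outcome.

**LEMMA.** *Let $P$, $P_1$, $a$ and $V$ be as above. For every $0<b<a$ and $R\ge1$, there is a continuous $\phi:\mathbb R\to[0,1]$ such that $(1-\phi)P+\phi P_1$ is a distribution different from $P$, its characteristic function agrees with that of $P$ on $[-b,b]$, and*

$$\phi(x)\le e^{-RV(y)}\qquad\text{whenever }|x-y|\le RV(y).\tag{10}$$

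*If $P$ and $P_1$ are symmetric, $\phi$ can be taken to be even.*

Suppose now that $\tau(G)>\Lambda$. Choose $G_1\ne G$ and $a$ such that $c_{G_1}=c_G$ on $[0,a]$ and $a^2/4>\Lambda$. Choose $b\in(0,a)$ and $\delta\in(0,1)$ so that $\lambda=b^2/4$ satisfies $\lambda-11\delta>\Lambda$. Apply the Lemma to $\tilde G$ and $\tilde G_1$ with $R=\max(1,\lambda)/\delta$, and put

$$d\nu=\phi(\sqrt\theta)\,d(G_1-G),\qquad G_2=G+\nu.$$

Then $G_2\ne G$, the total variation of $\nu$ is at most 2, and $c_\nu=c_{G_2}-c_G$ vanishes on $[-b,b]$. Neither distribution is the point mass at zero, for which $\tau=0$.

We first bound $\sum\nu_j^2$. For $\operatorname{Re}\zeta>0$, the Gaussian integral gives

$$\Psi(\zeta)\stackrel{\rm def}{=}\int e^{-\theta/\zeta}\,d\nu(\theta)=\sqrt{\frac\zeta{4\pi}}\int_{|s|>b}e^{-\zeta s^2/4}c_\nu(s)\,ds.$$

It follows that $|e^{\lambda\zeta}\Psi(\zeta)|\le2(|\zeta|/\operatorname{Re}\zeta)^{1/2}$. On any line $\operatorname{Re}\zeta=\eta>0$, the definition of $\Psi$ gives the bound $2e^{\lambda\eta}$. By the Phragmén–Lindelöf principle, the latter bound holds throughout $\operatorname{Re}\zeta\ge\eta$. Letting $\eta\to0$ gives $|\Psi(\zeta)|\le2e^{-\lambda\operatorname{Re}\zeta}$.

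For $|z|<1$, we have $\sum\nu_jz^j=\Psi(\zeta)$ with $\zeta=1/(T(1-z))$, and $\operatorname{Re}\zeta>1/(2T)$. By Parseval's identity,

$$\sum_j\nu_j^2\le4e^{-\lambda/T}.\tag{11}$$

Next let $x_j=\sqrt{j/T}$ and $B=\{j\ge1:V(x_j)>\delta/T\}$. Take $T\le1$ small enough that $\pi_0\ge e^{-1}$ and that $V(x)\le x/2$ for all $x\ge T^{-1/2}$.

Consider $j\ge1$ outside $B$, and write $v=V(x_j)$. By (9), the set $\{\theta:|\sqrt\theta-x_j|\le v\}$ has $G$-probability at least $e^{-v}$. On this set $\mu=T\theta\ge j/4$, so

$$j\log(j/\mu)-j+\mu\le\frac{(j-\mu)^2}\mu\le9(\sqrt j-\sqrt\mu)^2\le9Tv^2.$$

Using $j!\le e\sqrt j\,(j/e)^j$ and $\sqrt j\le x_j\le e^v$, we obtain

$$\pi_j\ge\exp(-1-2v-9Tv^2)\ge\exp(-1-11\delta/T).\tag{12}$$

The last bound holds for $j=0$ as well.

For the counts in $B$, let $X$ be Poisson with mean $T\theta$. We claim that, for every $\theta$,

$$\phi(\sqrt\theta)\Pr(X\in B)\le2e^{-\lambda/T}.\tag{13}$$

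If $|\sqrt\theta-x_j|\le\sqrt\lambda/T$ for some $j\in B$, then (10) and the choice of $R$ give $\phi(\sqrt\theta)\le e^{-\lambda/T}$. Otherwise $X\in B$ implies $|\sqrt X-\sqrt{T\theta}|>\sqrt{\lambda/T}$. This event has probability at most $2e^{-\lambda/T}$, by Chernoff's bound and the inequality $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$. This proves (13).

Integrating (13) against $|G_1-G|$ gives $\sum_{j\in B}|\nu_j|\le4e^{-\lambda/T}$. Together with (7), (11) and (12), this shows that

$$h(T)\le Ce^{-(\lambda-11\delta)/T}$$

for all small $T$. Since $\Lambda<\infty$, we have $T_i\to0$. Since $\lambda-11\delta>\Lambda$, the series $\sum h(T_i)$ converges. So $G$ and $G_2$ are confounded.

To apply this to densities, we recall an argument of Krein (1945). Suppose that $G$ has a density $g$ with

$$\int_0^\infty\frac{\log g(x^2)}{1+x^2}\,dx>-\infty.\tag{14}$$

The density $p(x)=|x|g(x^2)$ of $\tilde G$ is then the modulus of an outer function $O$ in the Hardy space $H^1$ of the upper half-plane. Since $p$ is even, we can take $O(-x)=\overline{O(x)}$. Also $\int e^{\mathrm isx}O(x)\,dx=0$ for $s\ge0$.

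For any $a>0$, the function $u(x)=\operatorname{Re}(e^{\mathrm iax}O(x))$ is therefore even and nonzero, satisfies $|u|\le p$, and has a Fourier transform that vanishes on $[-a,a]$. So $p+u$ is the density of $\tilde G_1$ for a distribution $G_1\le2G$. This shows that $\tau(G)=\infty$. The distribution $G_2=(1-\phi)G+\phi G_1$ built from this $G_1$ is also at most $2G$.

The results of this section can now be collected.

**THEOREM 2.** *In model (1):*

*(a) If $\tau(G)>\Lambda$, then $G$ is confounded with another distribution.*

*(b) If $\Lambda<\infty$ and $G$ has a density satisfying (14), then $G$ is confounded with a distribution $G_2\le2G$.*

*(c) If (M) fails and $G$ has infinite support, then $G$ is confounded with a distribution $G_2\le2G$.*

*(d) If $G$ has finite moments but is not determinate, then it is confounded with another distribution under some sequence of exposures satisfying (M).*

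A lognormal density is bounded and satisfies (14). Applying (b) to it, applying (c) to the uniform density on $[0,1]$, and using Theorem 1, we obtain the two characterizations.

**THEOREM 3.** *In model (1), an estimator that is consistent in probability in $\|\cdot\|$ for all bounded densities exists if and only if $\Lambda=\infty$. In that case, $\hat g_n$ is strongly consistent in $L_1$ for all densities.*

*An estimator that is consistent in probability in $\|\cdot\|$ for all bounded densities on $[0,1]$ exists if and only if (M) holds. In that case, $\hat g_n$ is strongly consistent in $L_1$ for all determinate densities on $[0,\infty)$.*

*Both conditions remain necessary if $\|\cdot\|$ is replaced by the $L_1$ norm or by weak convergence.*

Finite positive critical values do occur. Let $G$ put mass proportional to $1/(1+k^2)$ at $k^2$, for $k=0,1,\ldots$. If $c_{G_1}=c_G$ on $[0,2\pi]$, then $c_{G_1}(2\pi)=1$. So $\tilde G_1$ is concentrated on the integers, and $G_1=G$ by periodicity.

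On the other hand, let $\psi(x)=\eta(\sin(\epsilon x)/x)^2$ with $\eta$ small. Remove the masses $\psi(k)$ from $\tilde G$ at the integers, and add the density $\psi$. By Poisson summation, the characteristic function is unchanged on $[0,2\pi-2\epsilon]$. Hence $\tau(G)=\pi^2$.

The exposures $T_i=\kappa/\log(i+1)$ have $\Lambda=\kappa$. So this $G$ is recovered when $\kappa>\pi^2$, and is confounded with another distribution when $\kappa<\pi^2$.

## 5. Mixtures of Normals

Now let $G$ be a distribution on the real line, and let $X_i\mid\theta_i\sim N(\theta_i,1/T_i)$. Determinacy now refers to distributions on the line. Let $\tau(G)$ be the supremum of $a^2$ over those $a$ for which another distribution has the same characteristic function as $G$ on $[-a,a]$. We give the changes needed in Sections 3 and 4.

In place of (4), for rational $s>0$, take $w_i=e^{-s^2/T_i}$ and the real and imaginary parts of

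$$f_i(x)=\frac{w_i}s\int_0^se^{v^2/(2T_i)}e^{\mathrm ivx}\,dv.$$

Then $|f_i|^2\le w_i$, and $E[f_i(X_i)\mid\theta_i=\theta]=w_is^{-1}\int_0^se^{\mathrm iv\theta}dv$, which vanishes as $|\theta|\to\infty$. By (6), any vague limit $Q$ has the same integrated Fourier transform as $G$ at rational $s<\sqrt\Lambda$. If $\Lambda>0$, the Fourier transforms of $Q$ and $G$ therefore agree on $(-\sqrt\Lambda,\sqrt\Lambda)$.

To replace (5), we use a calculation from Section 4 of Honoré (1989). If $Y\sim N(\mu,1)$, then $E[Y^ke^{-Y^2/2}]$ is $e^{-\mu^2/4}$ times a polynomial in $\mu$ of exact degree $k$. Taking linear combinations gives functions $\psi_k$ with $|\psi_k|\le1$ and $E\psi_k(Y)=\alpha_k\mu^ke^{-\mu^2/4}$, where $\alpha_k>0$. Use $w_i=t_i^{2l}$ and $f_i(x)=w_iT_i^{-k/2}\psi_k(\sqrt{T_i}\,x)$. The moment argument then applies, with $l$ even and with $e^{-T_i\theta^2/4}$ in the definition of $r_n$. In $S_m$, truncate $\theta$ to $[-m,m]$. The proofs of identification, weak convergence and $L_1$ convergence are otherwise unchanged.

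For necessity, let $p_T$ and $\nu_T$ be the convolutions of $G$ and $\nu$ with the $N(0,1/T)$ density. Then (7) holds with integrals in place of sums. If the moments of $\nu$ of order less than $2k$ vanish, Taylor expansion of the normal density in $L_1$ gives $\int|\nu_T|\le C_kT^k\int\theta^{2k}d|\nu|$. This replaces (8).

If $\tau(G)>\Lambda$, choose $G_1\neq G$ whose characteristic function agrees with that of $G$ on $[-a,a]$, where $a^2>\Lambda$. Choose $b\in(0,a)$ and $\delta\in(0,1)$ so that $\lambda=b^2$ satisfies $\lambda-2\delta>\Lambda$. Apply the Lemma directly to $G$ and $G_1$, with $R=2\max(1,\lambda)/\delta$, and let $\nu=\phi\,(G_1-G)$. Put $B=\{x:V(x)>\delta/T\}$. Plancherel's theorem and (9) give

$$\int\nu_T^2\le2\sqrt T\,e^{-\lambda/T},\qquad p_T(x)\ge\sqrt{T/(2\pi)}\;e^{-2\delta/T}\quad\text{for }x\notin B.$$

If $\theta$ is within $2b/T$ of a point of $B$, then $\phi(\theta)\le e^{-\lambda/T}$ by (10). Otherwise the $N(\theta,1/T)$ probability of $B$ is at most $2e^{-\lambda/T}$. So $\int_B|\nu_T|\le4e^{-\lambda/T}$. It follows that $h(T)\le Ce^{-(\lambda-2\delta)/T}$, which is summable along the $T_i$. Finally, Krein's argument applies to $g$ itself, with no need for symmetry. This gives the following counterpart.

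**THEOREM 4.** *For mixtures of normals with known variances $1/T_i$, and with the definitions of this section, Theorem 1 holds without part (c). Theorem 2 holds with (14) replaced by $\int_{-\infty}^\infty\log g(x)\,(1+x^2)^{-1}dx>-\infty$.*

## 6. The Order of the Laguerre Series

Return to (1) with $T_i=1$, and suppose that $\|g\|<\infty$. Honoré's estimator is

$$\bar g_n=\sum_{k=0}^{I(n)}\hat\gamma_kL_k,\qquad\hat\gamma_k=\frac1n\sum_{i\le n}(-1)^{X_i}\binom k{X_i},$$

where $\hat\gamma_k$ is unbiased for the Laguerre coefficient $\gamma_k$ of $g$. His proof requires $I(n)\to\infty$ and $4^{I(n)}=o(n)$. The weaker condition $I(n)/n\to0$ in the printed statement appears to be a misprint. We now find the exact range.

Let $\beta_k=\binom k{\lfloor k/2\rfloor}$, so that $\beta_k^2$ is of exact order $4^k/(k+1)$. For each fixed $j$, the ratio $\binom kj/\beta_k$ is at most one and tends to zero. By dominated convergence, $E\binom k{X_1}^2=o(\beta_k^2)$. Since $\beta_k$ grows geometrically,

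$$E\|\bar g_n-g\|^2\le\sum_{k>I(n)}\gamma_k^2+o\big(\beta_{I(n)}^2/n\big)$$

when $I(n)\to\infty$. It therefore suffices that $I(n)\to\infty$ and $\beta_{I(n)}^2=O(n)$. The second requirement is equivalent to $4^{I(n)}=O(n\log n)$.

The first requirement is necessary, because no density on $(0,\infty)$ is a polynomial. Suppose that the second fails. Choose $n_r\ge4^r$ so that $I_r=I(n_r)$ satisfies $\beta_{I_r}^2\ge4^rn_r$. Let $m_r=\lfloor I_r/2\rfloor$, and consider the bounded density

$$g=\sum_{r\ge1}2^{-r}1_{[m_r,m_r+1]}.$$

For $m_r\le j\le m_r+\sqrt{m_r}$, Stirling's formula gives $\binom{I_r}j\ge c\beta_{I_r}$ and $\pi_j\ge c2^{-r}/\sqrt{m_r}$. Let $Y=(-1)^{X_1}\binom{I_r}{X_1}$. Separating even and odd $j$ shows that the events $Y\ge c\beta_{I_r}$ and $Y\le-c\beta_{I_r}$ each have probability at least $c2^{-r}$.

We use the Kolmogorov–Rogozin inequality (Petrov (1995), Chapter 2). It states that if every interval of length $\ell$ has probability at most $1-p$ under $Y$, then a sum of $n$ independent copies of $Y$ falls in any given interval of length $L\ge\ell$ with probability at most $CL/(\ell\sqrt{np})$. With $\ell=c\beta_{I_r}$ and $L=\ell+2n_r$, at sample size $n_r$,

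$$\Pr\big(|\hat\gamma_{I_r}-\gamma_{I_r}|\le1\big)\le C2^{r/2}\Big(\frac1{\sqrt{n_r}}+\frac{\sqrt{n_r}}{\beta_{I_r}}\Big)\le C2^{-r/2}.$$

Since $\|\bar g_{n_r}-g\|\ge|\hat\gamma_{I_r}-\gamma_{I_r}|$, the estimator is inconsistent at $g$. This proves our last result.

**THEOREM 5.** *Let $T_i=1$, and let $I(n)$ be nonrandom. Then $\|\bar g_n-g\|\to0$ in probability for every bounded density $g$ if and only if $I(n)\to\infty$ and $4^{I(n)}=O(n\log n)$. In that case, $E\|\bar g_n-g\|^2\to0$ for every density with $\|g\|<\infty$.*

## References

Abramowitz, M., and I. A. Stegun (1970): *Handbook of Mathematical Functions.* New York: Dover.

Beurling, A., and P. Malliavin (1962): "On Fourier Transforms of Measures with Compact Support," *Acta Mathematica*, **107**, pp. 291–309.

Borichev, A., and M. Sodin (2011): "Weighted Exponential Approximation and Non-Classical Orthogonal Spectral Measures," *Advances in Mathematics*, **226**, pp. 2503–2545.

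Comte, F., and V. Genon-Catalot (2015): "Adaptive Laguerre Density Estimation for Mixed Poisson Models," *Electronic Journal of Statistics*, **9**, pp. 1113–1149.

Deely, J. J., and R. L. Kruse (1968): "Construction of Sequences Estimating the Mixing Distribution," *Annals of Mathematical Statistics*, **39**, pp. 286–288.

Delaigle, A., and A. Meister (2008): "Density Estimation with Heteroscedastic Error," *Bernoulli*, **14**, pp. 562–579.

Devroye, L., and A. Dytso (2021): "Consistent Density Estimation Under Discrete Mixture Models," arXiv:2105.01108.

Fathallah, H. (2026): "Minimax Rates for Poisson Mixing Density Estimation under Polynomial Exposures," arXiv:2609.05567.

Garnett, J. B. (2007): *Bounded Analytic Functions.* New York: Springer.

Hengartner, N. W. (1997): "Adaptive Demixing in Poisson Mixture Models," *Annals of Statistics*, **25**, pp. 917–928.

Honoré, B. E. (1989): "Using Orthonormal Polynomials to Estimate Mixing Distributions." Manuscript, Northwestern University.

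Kakutani, S. (1948): "On Equivalence of Infinite Product Measures," *Annals of Mathematics*, **49**, pp. 214–224.

Koosis, P. (1988): *The Logarithmic Integral I.* Cambridge: Cambridge University Press.

Krein, M. G. (1940): "Sur le problème du prolongement des fonctions hermitiennes positives et continues," *Doklady Akademii Nauk SSSR*, **26**, pp. 17–22.

Krein, M. G. (1945): "On a Problem of Extrapolation of A. N. Kolmogoroff," *Doklady Akademii Nauk SSSR*, **46**, pp. 306–309.

Loh, W.-L., and C.-H. Zhang (1996): "Global Properties of Kernel Estimators for Mixing Densities in Discrete Exponential Family Models," *Statistica Sinica*, **6**, pp. 561–578.

Mashreghi, J., F. L. Nazarov, and V. P. Havin (2006): "Beurling–Malliavin Multiplier Theorem: The Seventh Proof," *St. Petersburg Mathematical Journal*, **17**, pp. 699–744.

Miao, Z., W. Kong, R. K. Vinayak, W. Sun, and F. Han (2024): "Fisher–Pitman Permutation Tests Based on Nonparametric Poisson Mixtures with Application to Single Cell Genomics," *Journal of the American Statistical Association*, **119**, pp. 394–406.

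Petrov, V. V. (1995): *Limit Theorems of Probability Theory.* Oxford: Clarendon Press.

Poltoratski, A. (2013): "A Problem on Completeness of Exponentials," *Annals of Mathematics*, **178**, pp. 983–1016.

Roueff, F., and T. Rydén (2005): "Nonparametric Estimation of Mixing Densities for Discrete Distributions," *Annals of Statistics*, **33**, pp. 2066–2108.

Walter, G. G. (1985): "Orthogonal Polynomial Estimators of the Prior Distribution of a Compound Poisson Distribution," *Sankhyā, Series A*, **47**, pp. 222–230.

Zhang, C.-H. (1995): "On Estimating Mixing Densities in Discrete Exponential Family Models," *Annals of Statistics*, **23**, pp. 929–945.
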